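# From local to global thresholding: a phase transition for the maxisets of estimators of $\int f^2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how many wavelet coefficients must interact in an estimator of $\int f^2$, in white noise of level $\epsilon=n^{-1/2}$. An estimator has order $m$ if it is a sum of arbitrary functions of at most $m$ coefficients each. We consider procedures that have the parametric rate at $f=0$ and a polynomially bounded risk on the unit ball of $\mathbb L_2$. We compare them on bounded classes that are invariant under shrinking coefficients and permuting them within levels. For the target risk $\epsilon^{2r}$, $0<r<1$, and order $\epsilon^{-\nu}$, there is a jump at $\nu=r/2$. Below it, no procedure attains the target on a class where local thresholding, suitably tuned, fails. Above it, an explicit procedure does as well as procedures of unrestricted order. On Besov balls with a non-parametric rate, we find the smallest order that gives the adaptive minimax rate, up to a constant factor. Adaptation over the whole Besov scale is possible if and only if the order is at least $n^{1/4-o(1)}$.

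*Key words and phrases:* Adaptation, Besov spaces, Hoeffding decomposition, lower bounds, maxisets, quadratic functional, thresholding.

## 1. Introduction.

We consider the estimation of $\theta(f)=\int_0^1f^2$ from the observation of

$$dY_\epsilon(t)=f(t)\,dt+\epsilon\,dB(t),\qquad t\in[0,1],\tag{1.1}$$

where $B$ is a Brownian motion and $\epsilon=n^{-1/2}$ tends to zero.

The minimax theory of this problem is well developed. Bickel and Ritov (1988) found the elbow at regularity $1/4$ in density estimation. Sparse classes were treated by Cai and Low (2005) and by Collier, Comminges and Tsybakov (2017). Efromovich and Low (1996) showed that adaptation has a logarithmic cost. Adaptive procedures were given by Tribouley (2000) and Laurent and Massart (2000), and Cai and Low (2006) obtained the adaptive rates on both dense and sparse Besov balls.

The maxiset of a procedure is the set of functions on which it attains a prescribed rate. Rivoirard and Tribouley (2008) computed the maxisets of local thresholding, which treats each coefficient separately, and of global thresholding, which takes one decision for a whole level. For the adaptive versions of these rules and a non-parametric rate, neither maxiset contains the other. In particular, the local rule fails to adapt on dense Besov balls. These two rules are extreme cases, and three questions remain.

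- Can the defect of local thresholding be repaired by another shrinkage function, or by the use of neighbors or blocks?
- How many coefficients must interact before a procedure can match global thresholding?
- How many must interact in an adaptive minimax procedure?

We say that a procedure has order $m$ if it is a sum of functions of at most $m$ coefficients each. The functions are arbitrary, and their sets of arguments may overlap. Let $u^2$ be a non-parametric target rate, with $u=\epsilon^r|\log\epsilon|^{r'}$. We assume that the procedure has the parametric rate at $f=0$ and is stable, meaning that its risk on the unit ball of $\mathbb L_2$ is polynomially bounded. We work with bounded classes that are invariant under shrinking coefficients and permuting them within levels.

If $m$ is smaller than $u^{-1/2}$ by any power of $\epsilon$, then nothing is gained over a local rule (Theorem 1). If $m$ is at least a constant times $u^{-1/2}|\log\epsilon|$, then nothing is lost by restricting the order (Theorem 2). For the adaptive minimax rate on a Besov ball, this last condition is also necessary, logarithm included. Without stability the jump disappears on Besov balls: the error of local thresholding can be divided by $m^2$, and no more, until the adaptive rate is reached (Theorem 4). Finally, the critical order for adaptation over the Besov scale is $n^{1/4-o(1)}$, with no stability assumption (Theorem 5).

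The closest earlier result that we know concerns the estimation of $f$ itself. Cai (2008) proved that separable rules cannot adapt, and that pooling about $\log n$ coefficients is necessary and sufficient. For $\int f^2$ a power of $n$ is needed. Our notion of order comes from the decomposition of Hoeffding (1948). It is used in hypothesis testing under the name of coordinate degree; see Hopkins (2018) and Kunisky (2024).

Several tools are borrowed. The local statistics, and the idea of combining them, are due to Cai and Low (2005, 2006). The lower bound for unrestricted procedures follows the constrained risk method of Brown and Low (1996). Reducing a low-degree function to a polynomial in one variable, and then applying Markov's inequality, is the method of Minsky and Papert (1969) and Nisan and Szegedy (1994). That argument gives the factor $m^2$. To obtain the jump, we bound the polynomial in the complex plane, far beyond the range where it corresponds to a prior.

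Section 2 describes the setting. Sections 3 and 4 introduce the function spaces and the procedures. The maxiset results are in Section 5 and the minimax results are in Section 6. Sections 7 and 8 contain the proofs.

## 2. Model and problem.

In a periodized orthonormal wavelet basis, (1.1) becomes

$$y_{jk}=\beta_{jk}+\epsilon\,\xi_{jk},\qquad j\ge-1,\quad 0\le k<\max(2^j,1),$$

with independent standard Gaussian $\xi_{jk}$, and $\theta(f)=\sum_{j,k}\beta_{jk}^2$. We write $L=\log(1/\epsilon)$ and $\|U\|_f=(\mathbb E_fU^2)^{1/2}$. In particular, $\|U\|_0$ refers to $f=0$. All asymptotic notation is for $\epsilon\to0$.

A procedure $T$ is a family of estimators indexed by $\epsilon$. It *attains* $w=w(\epsilon)$ on a class $\mathcal F$ if

$$\sup_{f\in\mathcal F}\|T-\theta(f)\|_f=O(w).$$

This says that $\mathcal F$ lies in a ball of the maxiset of $T$ for the rate $w^2$, only small values of $\epsilon$ being considered.

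**Definition 1.** *Let $m=m(\epsilon)\ge1$ be an integer. A procedure has **order** $m$ if, for each small $\epsilon$, it belongs to the closed linear span in $\mathbb L_2(\mathbb P_0)$ of the functions that depend on at most $m$ of the $y_{jk}$.*

Thus "order $m$" always means order at most $m$. The usual quadratic estimator and all local thresholding rules have order one. Rules built on blocks or neighborhoods of size $m$ have order $m$, and so do polynomials of degree $m$ in the data. Global thresholding up to level $j$ has order $2^j$. The definition applies to the final estimator, and a nonlinear transformation of the whole sum may raise the order.

**Definition 2.** *A procedure $T$ satisfies **(H)** if $\|T\|_0=O(\epsilon)$. It is **stable** if, for some $A>0$ and all small $\epsilon$,*
$$\sup_{\theta(f)\le1}\|T\|_f\le\epsilon^{-A}.$$

Condition (H) holds whenever $T$ has the parametric rate on some Besov ball. Stability only excludes procedures whose risk on the unit ball is not bounded by any power of $n$. The three procedures of Rivoirard and Tribouley (2008), with their adaptive choice $\gamma=1$, have both properties.

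## 3. Function spaces.

### 3.1. Definitions.

**Definition 3.** *A non-empty class $\mathcal F$ is **bounded** if $\sup_{\mathcal F}\theta<\infty$. It is **symmetric** if, together with $f=(\beta_{jk})$, it contains every $g=(g_{jk})$ such that $|g_{jk}|\le|\beta_{j\pi_j(k)}|$ for some permutations $\pi_j$.*

Throughout, the target is

$$u=u(\epsilon)=\epsilon^rL^{r'},\qquad 0<r<1,\quad r'\ge0.$$

We use the two levels

$$j_0=\lceil\log_2\epsilon^{-2}\rceil,\qquad j_u=\Big\lceil\log_2\frac{u^2}{\epsilon^4L}\Big\rceil .$$

For small $\epsilon$, both $j_u-j_0$ and $2j_0-j_u$ are positive and of order $L$. For a level $J$, put

$$b_J(f)=b_J(f,\epsilon)=\sum_{j>J}\sum_k\min\{\beta_{jk}^2,\ \epsilon^2(j-J)\}.$$

This quantity is non-increasing in $J$, non-decreasing in $\epsilon$, and at most $\theta(f)$.

**Definition 4.** *A bounded class $\mathcal F$ is **bounded in** $V^L(u)$ if $\sup_{\mathcal F}b_{j_0}=O(u)$, and **bounded in** $V^G(u)$ if $\sup_{\mathcal F}b_{j_u}=O(u)$. The spaces $V^L(u)$ and $V^G(u)$ consist of the $f$ for which $\{f\}$ has the corresponding property.*

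Let $B_j=\sum_k\beta_{jk}^2$. The maxisets of adaptive local and global thresholding, found by Rivoirard and Tribouley (2008, Theorem 5), are the weak Besov spaces $W^L(u)$ and $W^G(u)$. They are defined respectively by

$$\sum_{j\ge j_0}\sum_k\beta_{jk}^2\,1_{\beta_{jk}^2\le\epsilon^2j}=O(u),\qquad \sum_{j\ge j_0}B_j\,1_{B_j\le\epsilon^2\sqrt{j2^j}}=O(u).\tag{3.1}$$

### 3.2. Relations between the spaces.

**Property 1.** *Definition 4 is unchanged if a fixed integer is added to $j_0$ or to $j_u$.*

**Property 2.** *We have $W^L(u)\subset V^L(u)\subset W^L(Lu)$ and $V^L(u)\cup W^G(u)\subset V^G(u)$.*

For $1\le p\le\infty$ and $\alpha>0$, the Besov ball $\mathcal B^\alpha_{p,\infty}(R)$ is defined by $\|(\beta_{jk})_k\|_{\ell_p}\le R2^{-j(\alpha+1/2-1/p)}$ for all $j$. Put

$$q=\min(p,2),\qquad a=q\alpha+q/2-1.$$

We always assume $a>0$, so that the ball is a bounded symmetric class. When $q\alpha<1/2$, let

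$$u_*=\epsilon^{r_*}L^{a/(1+2a)},\qquad r_*=2-\frac q{1+2a}\in(2q\alpha,1).$$

Then $u_*^2$ is the adaptive minimax rate of Cai and Low (2006).

**Property 3.** *On $\mathcal B^\alpha_{p,\infty}(R)$ we have $b_J\le C\epsilon^{2-q}2^{-aJ}$ for $J\ge0$. Suppose that $q\alpha<1/2$ and $\epsilon$ is small. For $j_0\le j\le j_{u_*}$, the ball contains a function $g^j$ supported on level $j$ such that*
$$\theta(g^j)\asymp\epsilon^{2-q}2^{-aj}$$
*uniformly in $j$. Its non-zero coefficients are equal, are at most $\epsilon/2$, and are at least $L^2$ in number.*

Note that

$$\epsilon^{2-q}2^{-aj_0}\asymp\epsilon^{2q\alpha},\qquad \epsilon^{2-q}2^{-aj_{u_*}}\asymp u_*.\tag{3.2}$$

## 4. Estimation procedures.

### 4.1. Local procedures.

Following Cai and Low (2005), for a level $J$ set $\tau_j=4(j-J)_+$ and

$$S_J=\sum_{j,k}\Big[(y_{jk}^2-\epsilon^2\tau_j)_+-\epsilon^2\,\mathbb E(\xi_{jk}^2-\tau_j)_+\Big].$$

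This statistic is quadratic up to level $J$ and uses soft local thresholding above. It has order one.

### 4.2. Polynomial thresholding.

We replace the global keep-or-kill decision by a polynomial. Let $\kappa\ge1$ be an integer, let $v,\Lambda>0$, and put $d=\lceil\sqrt{\Lambda/(12v)}\rceil$. Let $F$ be the Fejér polynomial of degree $d-1$, defined by

$$F(\sin^2\vartheta)=\frac{\sin^2(d\vartheta)}{d^2\sin^2\vartheta}.$$

With $t=(x+12v)/(288d^2v)$, define

$$h(x)=\sum_{i=\kappa}^{2\kappa}\binom{2\kappa}{i}F(t)^i(1-F(t))^{2\kappa-i},\qquad P_{\kappa,v,\Lambda}(x)=x\,(1-h(x)).$$

The binomial sum is the usual amplification by majority vote; see Buhrman, Newman, Röhrig and de Wolf (2007). The polynomial $P_{\kappa,v,\Lambda}$ is very small for $|x|\le12v$, and stays within $O(v)$ of $x$ on $[0,\Lambda]$.

### 4.3. Procedures of order $m$.

For $J>j_0$, put $\bar v_J=20\epsilon^2\sqrt{(J-j_0)2^J}$. These numbers grow geometrically, and $\bar v_{j_u}\asymp u$. Given levels $j_0=J_0<J_1<\dots<J_N$ and numbers $\Lambda_i>0$ and $v_i\ge\bar v_{J_i}$, set $\kappa_i=J_i-j_0$ and

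$$\hat\theta=S_{j_0}+\sum_{i=1}^NP_{\kappa_i,v_i,\Lambda_i}\big(S_{J_i}-S_{J_{i-1}}\big).\tag{4.1}$$

For $R\ge1$, we denote by $\hat\theta_{m,R}$ the following case of (4.1). The level $J_1$ is the smallest $J>j_0$ such that

$$2^{J-j_0}\ge R^2\qquad\text{and}\qquad \bar v_J\ge16R^2j_0^2/m^2.\tag{4.2}$$

The levels $J_1,\dots,J_N$ are the consecutive integers from $J_1$ to $2j_0$, with $N=0$ if $J_1>2j_0$. Finally, $v_i=\bar v_{J_i}$ and $\Lambda_i=16R^2$.

We show in Section 8.2 that $\hat\theta_{m,R}$ has order $m$, is stable and satisfies (H). This remains true for $R=L$, a choice that requires no knowledge of $\theta(f)$.

## 5. Main results.

### 5.1. Maxisets below the critical order.

**Theorem 1.** *Let $\mathcal F$ be bounded and symmetric, and let $m\le\epsilon^{-\nu}$ with $0\le\nu<r/2$. The following are equivalent.*

*(a) Some stable procedure of order $m$ satisfying (H) attains $u$ on $\mathcal F$.*

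*(b) $\mathcal F$ is bounded in $V^L(u)$.*

*(c) The local procedure $S_{j_0}$ attains $u$ on $\mathcal F$.*

By Property 2, such a class is contained in $W^L(Lu)$. Up to one logarithm, the weak local Besov space is therefore a limit for all these procedures, even though polynomially many coefficients may interact.

### 5.2. Maxisets above the critical order.

**Theorem 2.** *Let $\mathcal F$ be bounded and symmetric, and fix $R\ge1$ with $R^2\ge\sup_{\mathcal F}\theta$. Assume that $\liminf m\sqrt u/L>0$. The following are equivalent.*

*(a) Some procedure satisfying (H), with no restriction on its order, attains $u$ on $\mathcal F$.*

*(b) $\mathcal F$ is bounded in $V^G(u)$.*

*(c) The stable procedure $\hat\theta_{m,R}$, of order $m$, attains $u$ on $\mathcal F$.*

*If $m\sqrt u/L^2\to\infty$, then $\hat\theta_{m,L}$ may be used in (c).*

### 5.3. Comparison of procedures.

**Theorem 3.** *Let $m=\lfloor\epsilon^{-\nu}\rfloor$ with $\nu\ge0$, and let $T$ be a stable procedure of order $m$ satisfying (H).*

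*(a) If $r\ne2\nu$, then $\hat\theta_{m,L}$ attains $u$ on every bounded symmetric class on which $T$ does.*

*(b) If $r<2\nu$, the maxiset of $\hat\theta_{m,L}$ for the rate $u^2$ contains $W^L(u)\cup W^G(u)$.*

*(c) If $r>2\nu$, there is a Besov ball on which adaptive global thresholding attains $u$ and $T$ does not.*

The procedure $\hat\theta_{m,L}$ does not depend on $u$.

**Remark 1.** We do not describe the maxisets in the window between Theorems 1 and 2, where $m=u^{-1/2}\epsilon^{o(1)}$. Theorem 4(a) shows that the condition on $m$ in Theorem 2 cannot be weakened in general.

## 6. Consequences for minimax estimation.

### 6.1. A single Besov ball.

**Theorem 4.** *Let $\mathcal F=\mathcal B^\alpha_{p,\infty}(R)$ with $a>0$ and $q\alpha<1/2$. Consider procedures that satisfy (H).*

*(a) A stable procedure of order $m$ attaining $u_*$ on $\mathcal F$ exists if and only if*
$$\liminf m\sqrt{u_*}/L>0.$$

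*(b) A procedure of order $m$, not necessarily stable, attaining $w$ on $\mathcal F$ exists if and only if*
$$u_*+\epsilon^{2q\alpha}/m^2=O(w).$$

*(c) Let $p\ge2$. If a sum of functions of disjoint blocks, each of at most $m$ coefficients, attains $u_*$ on $\mathcal F$, then $\liminf m2^{-j_{u_*}}>0$.*

By (c), disjoint blocks have to be as large as a fixed fraction of level $j_{u_*}$. The overlapping interactions in (4.1) are thus essential. For example, take $p=2$ and $\alpha=1/8$. Up to logarithms, the lower bounds on $m$ needed to attain $u_*$ in (a), (b) and (c) are $n^{1/6}$, $n^{1/24}$ and $n^{4/3}$.

### 6.2. The whole Besov scale.

Call a procedure *adaptive* if, among the Besov balls with $a>0$, it attains $\epsilon$ on those with $q\alpha>1/2$ and $u_*$ on those with $q\alpha<1/2$. The constants may depend on the ball.

**Theorem 5.** *An adaptive procedure of order $m$ exists if and only if*
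$$\liminf_{n\to\infty}\frac{\log m}{\log n}\ge\frac14.$$
*In that case $\hat\theta_{m,L}$ is adaptive. The condition is necessary even if adaptation is required only for $p=2$.*

## 7. Proofs for the function spaces.

From now on $\epsilon$ is small, and $C$ denotes a constant whose value may vary.

### 7.1. Proof of Property 1.

Let $J(\epsilon)$ be $j_0$ or $j_u$, and let $i,i'$ be integers. For a large fixed $K$ and all small $\epsilon$, we have $J(K\epsilon)+i\le J(\epsilon)+i'$. Hence

$$b_{J(\epsilon)+i'}(f,\epsilon)\le b_{J(K\epsilon)+i}(f,K\epsilon).$$

The result follows since $u(K\epsilon)=O(u(\epsilon))$. ∎

### 7.2. Proof of Property 2.

Let $\Sigma(\epsilon)$ be either sum in (3.1), and assume that it is $O(u)$. Since $\Sigma\le\theta(f)$, we have $\Sigma(2^i\epsilon)\le C2^{ir}u(\epsilon)$ for all $i\ge0$. The inequality $\min(x,t)\le\sum_{i\ge0}4^{1-i}x1_{x\le4^it}$ then gives, respectively,

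$$\sum_{j\ge j_0}\sum_k\min(\beta_{jk}^2,\epsilon^2j)\le Cu,\qquad\sum_{j\ge j_0}\min\big(B_j,\epsilon^2\sqrt{j2^j}\big)\le Cu.$$

The first bound shows that $W^L(u)\subset V^L(u)$. In the second, $\epsilon^2\sqrt{j2^j}>Cu$ for $j>j_u+i$, where $i$ is a large constant. Therefore $b_{j_u+i}\le\sum_{j>j_u+i}B_j\le Cu$, and $W^G(u)\subset V^G(u)$ by Property 1.

The first sum in (3.1) is at most $j_0b_{j_0-1}$, so $V^L(u)\subset W^L(Lu)$. The remaining inclusion follows from $b_{j_u}\le b_{j_0}$. ∎

### 7.3. Proof of Property 3.

On the ball, $\sum_k|\beta_{jk}|^q\le R^q2^{-aj}$ for $j\ge0$. The bound on $b_J$ follows from $\min(\beta^2,t^2)\le|\beta|^qt^{2-q}$.

If $p\ge2$, let all $2^j$ coefficients of $g^j$ equal $R2^{-j(\alpha+1/2)}$, which is $o(\epsilon)$. If $p<2$, let $\lfloor(2R/\epsilon)^p2^{-aj}\rfloor$ of them equal $\epsilon/2$. This number is at most $\epsilon^{-2}\le2^j$. By (3.2), it is at least a constant times $u_*/\epsilon^2$. ∎

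## 8. Proofs for the procedures.

### 8.1. Preliminary results.

We use two classical inequalities; see DeVore and Lorentz (1993, Chapter 4). If a polynomial $P$ of degree at most $d$ satisfies $|P|\le M$ on $[0,s]$, then

$$\sup_{[0,s]}|P'|\le2d^2M/s,\tag{8.1}$$

$$|P(z)|\le M\exp\big(2d\sqrt{|z|/s}\big),\qquad z\in\mathbb C.\tag{8.2}$$

The first is Markov's inequality. For the second, which allows complex coefficients, note that $P(s\sin^2\zeta)$ is a trigonometric polynomial of degree at most $2d$. It is therefore bounded by $Me^{2d|\mathrm{Im}\,\zeta|}$, and $|\mathrm{Im}\,\zeta|\le|\sin\zeta|$.

**Lemma 1** (Cai and Low (2006, Lemma 1)). *Let $y=\beta+\epsilon\xi$ with $\xi$ standard Gaussian, let $\tau\ge1$, and put $U=(y^2-\epsilon^2\tau)_+-\epsilon^2\mathbb E(\xi^2-\tau)_+$. Then*
$$|\mathbb EU-\beta^2|\le\min(2\epsilon^2\tau,\beta^2),\qquad\operatorname{var}U\le6\epsilon^2\beta^2+\epsilon^4(4\sqrt\tau+18)e^{-\tau/2}.$$

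For $\tau=0$, $U$ is unbiased with variance $4\epsilon^2\beta^2+2\epsilon^4$. Hence the series $S_J$ converges almost surely and in $\mathbb L_2(\mathbb P_f)$, and

$$|\mathbb E_fS_J-\theta(f)|\le8b_J(f),\qquad\operatorname{var}_fS_J\le6\epsilon^2\theta(f)+15\epsilon^42^J.\tag{8.3}$$

**Lemma 2.** *The polynomial $P=P_{\kappa,v,\Lambda}$ is zero or has degree at most $\kappa\sqrt{\Lambda/v}$. Let $X$ be an $\mathbb L_2$-convergent sum of independent variables, each within $\sigma/\sqrt\kappa$ of its mean. Assume that $\mu=\mathbb EX\in[0,\Lambda]$, that $\operatorname{var}X\le\sigma^2$, and that $v\ge2\sigma\sqrt\kappa$. Then, with an absolute constant $C$,*
$$\mathbb E(P(X)-X)^2\le Cv^2,\qquad\mathbb EP(X)^2\le C(\mu+2^{-\kappa}\sigma)^2.$$

*Proof.* If $d=1$, then $P=0$. Otherwise $\deg P\le3\kappa(d-1)\le\kappa\sqrt{\Lambda/v}$.

On $[0,1]$ we have $0\le F(t)\le\min\{1,(d^2t)^{-1}\}$. Since $F(0)=1$, applying (8.1) to $F-1/2$ gives $1-F(t)\le d^2t$.

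The interval $I=\{x:0\le t\le1\}$ has length $288d^2v$ and contains $[-12v,\Lambda+12v]$. On $I$, $h$ is the probability that a binomial variable with parameters $2\kappa$ and $F(t)$ is at least $\kappa$. Thus $0\le h\le\min(1,2F)$ and $1-h\le(4(1-F))^\kappa$. It follows that

$$|xh(x)|\le576v\quad\text{on }I,\qquad 0\le1-h(x)\le3^{-\kappa}\quad\text{for }|x|\le12v.$$

Put $Z=|X-\mu|/v$. If $Z\le6$, then $X\in I$. In any case, the distance from $X$ to $I$ is at most $vZ$. Both $xh$ and $1-h$ have degree at most $2\kappa d$. We apply (8.2) at the nearer endpoint of $I$, and use $\sqrt{Z/18}\le Z/8$ for $Z>6$. This gives, on $\{Z>6\}$,

$$|Xh(X)|\le576v\,e^{\kappa Z/8},\qquad|1-h(X)|\le e^{\kappa Z/8}.$$

Bernstein's inequality for bounded summands gives $\mathbb P(Z>x)\le2e^{-\kappa x}$ for $x\ge1$. Hence $\mathbb E[e^{\kappa Z/2}1_{Z>6}]\le4e^{-3\kappa}$. The first bound follows, and it implies the second when $\mu\ge v$.

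If $\mu<v$, then $|X|\le7v$ on $\{Z\le6\}$, so

$$\mathbb E(1-h(X))^4\le3^{-4\kappa}+4e^{-3\kappa}\le5\cdot2^{-4\kappa}.$$

Also $\mathbb E(X-\mu)^4\le4\sigma^4$. The second bound follows from the Cauchy–Schwarz inequality. ∎

### 8.2. The upper bound.

**Proposition 1.** *The estimator (4.1) has order $m$ provided that $\kappa_i\sqrt{\Lambda_i/v_i}\le m$ for all $i$. Assume that $\theta(f)\le2^{\kappa_i}$ and $16b_{J_{i-1}}(f)\le\Lambda_i$ for $1\le i\le N$. Then, for $0\le l\le N$ and an absolute constant $C$,*
$$\|\hat\theta-\theta(f)\|_f\le C\Big[\epsilon\big(1+\sqrt{\theta(f)}\big)+b_{J_l}(f)+\sum_{i=1}^lv_i\Big].$$

*Proof.* Let $X_i=S_{J_i}-S_{J_{i-1}}$, $\mu_i=\mathbb E_fX_i$ and $\sigma_i=10\epsilon^22^{J_i/2}$. The summand of $X_i$ indexed by $(j,k)$ is a non-decreasing function of $|y_{jk}|$, and it is centered when $\beta_{jk}=0$. Hence $\mu_i\ge0$. The range of this summand has length at most $4\epsilon^2\kappa_i\le\sigma_i/\sqrt{\kappa_i}$.

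By Bernstein's inequality, the partial sums of $X_i$ converge in every $\mathbb L_s(\mathbb P_0)$, $s<\infty$. A polynomial of degree $m$ in $X_i$ therefore has order $m$. This proves the first assertion.

Since $\epsilon^2\theta(f)\le\epsilon^42^{J_i}$, (8.3) gives $\operatorname{var}_fX_i\le84\epsilon^42^{J_i}\le\sigma_i^2$ and $\mu_i\le16b_{J_{i-1}}\le\Lambda_i$. Also $\bar v_{J_i}=2\sigma_i\sqrt{\kappa_i}$. So Lemma 2 applies to $X_i$ and $P_i=P_{\kappa_i,v_i,\Lambda_i}$. Write

$$\hat\theta-\theta=(S_{J_l}-\theta)+\sum_{i\le l}(P_i(X_i)-X_i)+\sum_{i>l}P_i(X_i).$$

The first term is bounded by (8.3), since $\epsilon^22^{J_l/2}$ is at most $2\epsilon$ if $l=0$ and at most $v_l$ otherwise. The second has norm at most $C\sum_{i\le l}v_i$. For the third, we use

$$\sum_{i>l}\mu_i=\mathbb E_f(S_{J_N}-S_{J_l})\le16b_{J_l},\qquad\sum_i2^{-\kappa_i}\sigma_i\le C\epsilon\sum_{\kappa\ge1}2^{-\kappa/2}.\qquad∎$$

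For $\hat\theta_{m,R}$ we have $\kappa_i\le j_0$, so its order is $m$ by (4.2). If $\theta(f)\le R^2$, Proposition 1 gives

$$\|\hat\theta_{m,R}-\theta\|_f\le C\Big[\epsilon(1+\sqrt\theta)+\min\Big\{b_{j_0},\ \min_{J_1\le J\le2j_0}(b_J+\bar v_J)\Big\}\Big].\tag{8.4}$$

The constant does not depend on $R$. Since $b_{j_0}\le\theta$, the procedure is stable and satisfies (H). By (8.3), the same holds for $S_{j_0}$.

### 8.3. Lower bounds without stability.

For $x\ge0$, let

$$\ell_x(y)=e^{-x/2}\cosh(\sqrt x\,y/\epsilon)-1.$$

Then $1+\ell_x$ is the likelihood ratio for a coefficient equal to $\pm\epsilon\sqrt x$ with a random sign. We have $\ell_x\ge-1$, $\mathbb E_0\ell_x=0$ and $\|\ell_x\|_0^2=\cosh x-1\le x^2e^x$.

Call $g$ *$J$-small* if it has finitely many non-zero coefficients and

$$x_{jk}:=g_{jk}^2/\epsilon^2\le(j-J)_+/2\quad\text{for all }j,k.$$

For such a $g$, we write

$$B=\theta(g),\qquad B_j=\sum_kg_{jk}^2,\qquad\chi=\frac{B^2}{2^J\epsilon^4},\qquad\bar\ell_j=2^{-j}\sum_k\ell_{x_{jk}}.$$

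Let $\bar\omega_j$ be the average over $k$ of $\omega_{jk}=\|\ell_{x_{jk}}\|_0$. Since $e^{x_{jk}}\le2^{j-J}$ for $j>J$,

$$\sum_j2^j\|\bar\ell_j\|_0^2\le\sum_j2^j\bar\omega_j^2\le2^{-J}\epsilon^{-4}\sum_jB_j^2\le\chi.\tag{8.5}$$

We repeatedly use the following fact. In $\mathbb L_2(\mathbb P_0)$, an estimator of order $m$ is orthogonal to every product of more than $m$ centered functions of distinct coordinates.

**Proposition 2.** *Let $T\in\mathbb L_2(\mathbb P_0)$ satisfy $|\mathbb E_fT-\theta(f)|\le w$ on a symmetric class that contains a $J$-small function $g$. Then*
$$B\le w+\|T\|_0\,e^{\chi/2}.\tag{8.6}$$
*If $T$ has order $m$, then also*
$$B\le2m^2w+\|T\|_0\sqrt\chi.\tag{8.7}$$

*Proof.* Permute the coefficients of $g$ uniformly and independently within levels, and give them independent random signs. The likelihood ratio of this mixture is a product over levels. Let $e_l$ be the $l$-th elementary symmetric function of $(\omega_{jk})_k$. The factor at level $j$ has second moment at most

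$$\mathbb E_\pi\prod_k(1+\omega_{jk}\omega_{j\pi(k)})=\sum_l\binom{2^j}{l}^{-1}e_l^2\le\sum_l\binom{2^j}{l}\bar\omega_j^{2l}\le\exp(2^j\bar\omega_j^2),$$

by Maclaurin's inequality. Now (8.5) and the Cauchy–Schwarz inequality give (8.6).

Next, keep each coefficient independently with probability $t$, and set it to zero otherwise. The prior remains in the class. The mean of $T$ under the mixture is

$$Q(t)=\mathbb E_\pi\mathbb E_0\Big[T\prod_{j,k}\big(1+t\,\ell_{x_{j\pi_j(k)}}(y_{jk})\big)\Big].$$

This is a polynomial of degree at most $m$, and $|Q(t)-tB|\le w$ on $[0,1]$. By (8.1), $|Q'(0)-B|\le2m^2w$. Finally, $Q'(0)=\mathbb E_0[T\sum_{j,k}\bar\ell_j(y_{jk})]$ has absolute value at most $\|T\|_0\sqrt\chi$. ∎

If $\|T\|_0\le C_0\epsilon$ and $J=j_0+i$ with $2^{i/2}\ge2C_0$, then

$$\|T\|_0\sqrt\chi\le B/2.\tag{8.8}$$

### 8.4. Lower bounds with stability.

We only need stability in the following form:

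$$\|T\|_f\le M:=\epsilon^{-A}\quad\text{whenever $f$ is supported on levels $j\le4j_0$ and }\theta(f)\le\Lambda.\tag{8.9}$$

Call $g$ *repetitive* if it is supported on levels $j\le4j_0$, and each non-zero value of $|g_{jk}|$ that occurs at a level occurs there at least $L^2$ times.

**Proposition 3.** *Fix $A>0$ and $0<\delta<1$, and let $\epsilon$ be small enough in terms of $A$ and $\delta$. Let $T$ have order $m\le1/\epsilon$ and satisfy (8.9) with $\epsilon^{1/2}\le\Lambda\le1$. Let $g$ be $J$-small and repetitive, with*
$$J\ge j_0,\qquad2^J\epsilon^{2+\delta}\ge\Lambda,\qquad0<B\le\Lambda/2.$$
*Assume that $|\mathbb E_fT-\theta(f)|\le w$ on a symmetric class containing $g$. Then there is a real polynomial $Q$ such that*

*(i) $|Q(t)-tB|\le w+\epsilon$ for $0\le t\le1/2$;*

*(ii) $|Q'(0)|\le\|T\|_0\sqrt\chi$, and $|Q(z)|\le\|T\|_0\,e^{|z|^2\chi/2}$ for $z\in\mathbb C$;*

*(iii) $|Q(z)|\le2M\exp\big(C_\delta\,m\sqrt{|z|B/\Lambda}\big)$ for $z\in\mathbb C$, where $C_\delta$ depends only on $\delta$.*

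*Proof.* There are $N_\epsilon\le32\epsilon^{-8}$ coordinates with $j\le4j_0$, and all functions in this proof are supported on them. Replace $T$ by its conditional expectation under $\mathbb P_0$ given these coordinates. This preserves the order and the means, and does not increase the second moments. Define

$$Q(z)=\mathbb E_0\Big[T\prod_{J<j\le4j_0}\prod_k\big(1+z\bar\ell_j(y_{jk})\big)\Big].$$

Then (ii) follows from (8.5) and the Cauchy–Schwarz inequality.

*Step 1: a moment bound for product priors.* Put $c_\epsilon=2j_0\epsilon^2$. Consider a prior $\Pi$ with independent coefficients such that $\beta_{jk}^2\le c_\epsilon$ and $\int\theta\,d\Pi\le\Lambda/4$. We claim that

$$\int\|T\|_f^2\,d\Pi(f)\le2M^2.\tag{8.10}$$

The Hoeffding decomposition of $T$ is

$$T=\sum_{|S|\le m}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}\,\mathbb E_0[T\mid y_{S'}],$$

and it has at most $(2N_\epsilon+1)^m$ terms. For $f$ in the support of $\Pi$, let $f_{S'}$ retain only the coefficients in $S'$. Then $\theta(f_{S'})\le mc_\epsilon\le\Lambda$. Jensen's inequality gives

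$$\|\mathbb E_0[T\mid y_{S'}]\|_f\le\|T\|_{f_{S'}}\le M.$$

So $\|T\|_f\le Me^{CL/\epsilon}$ on the whole support of $\Pi$.

On the other hand, $\int e^{\theta/c_\epsilon}d\Pi\le\exp\{(e-1)\Lambda/(4c_\epsilon)\}$. Therefore

$$\Pi(\theta>\Lambda)\le e^{-\Lambda/(2c_\epsilon)}\le\exp\{-\epsilon^{-3/2}/(4j_0)\}.$$

Splitting the integral according to whether $\theta\le\Lambda$ proves (8.10).

*Step 2: proof of (i).* For $0\le t\le1/2$, $Q(t)$ is the mean of $T$ under the following product prior. Each coefficient at level $j$ is zero with probability $1-t$. Otherwise it is a uniformly chosen coefficient of $g$ at that level, with a random sign. The mean of $\theta$ is $tB\le\Lambda/4$, its second moment is at most one, and (8.10) applies.

Suppose that a non-zero absolute value occurs $s\ge L^2$ times at level $j$ of $g$. Its number of occurrences at level $j$ of $f$ is binomial with mean at most $s/2$. It exceeds $s$ with probability at most $e^{-s/6}$. Hence $f$ belongs to the class except on an event of probability at most $N_\epsilon e^{-L^2/6}$. By the Cauchy–Schwarz inequality,

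$$|Q(t)-tB|\le w+(2M+1)N_\epsilon^{1/2}e^{-L^2/12}\le w+\epsilon.$$

*Step 3: removing small amplitudes.* For $t>1$, the function $1+t\bar\ell_j$ need not come from a prior. We therefore express small amplitudes through larger ones, which carry the same energy with less probability mass.

Let $\eta=\epsilon^\delta$ and $d=\lceil1/\delta\rceil$, so that $\eta^d\le\epsilon$ and $d\eta\le1$. In terms of the orthonormal Hermite polynomials $\mathsf h_l$,

$$\Phi(x):=\frac{\ell_x}{x}=\sum_{l\ge1}\frac{x^{l-1}}{\sqrt{(2l)!}}\,\mathsf h_{2l}(\cdot/\epsilon).$$

Each derivative of $\Phi$ is thus bounded in $\mathbb L_2(\mathbb P_0)$ on $[0,1]$, uniformly in $\epsilon$. For $0<x<\eta$, Lagrange interpolation of $\Phi$ at $\eta,2\eta,\dots,d\eta$ gives

$$\ell_x=\sum_{i=1}^d\frac{x\,c_i(x)}{i\eta}\,\ell_{i\eta}+x\rho_x,\qquad c_i(x)=\prod_{l\le d,\ l\ne i}\frac{x/\eta-l}{i-l}.$$

Here $\sum_i|c_i(x)|\le C_1$ and $\|\rho_x\|_0\le C_1\eta^d\le C_1\epsilon$, where $C_1\ge1$ depends only on $\delta$. The bound on $\rho_x$ is the scalar remainder formula, applied after pairing with a unit vector.

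Substitute this identity into $\bar\ell_j$, leaving the terms with $x_{jk}\ge\eta$ unchanged. Separating positive and negative weights, we get

$$\bar\ell_j=\int\ell_x\,d\mu_j^+(x)-\int\ell_x\,d\mu_j^-(x)+\Delta_j.$$

The $\mu_j^\pm$ are finitely supported positive measures on $[\eta,2j_0]$, we have $\mathbb E_0\Delta_j=0$, and

$$\int x\,d(\mu_j^++\mu_j^-)\le\frac{C_1B_j}{\epsilon^22^j},\qquad\|\Delta_j\|_0\le\frac{C_1B_j}{\epsilon2^j}.\tag{8.11}$$

*Step 4: proof of (iii).* Let $s=\Lambda/(4C_1B)$. For $s_1,s_2\in[0,s]$, put

$$\mu_j=s_1\mu_j^++s_2\mu_j^-,\qquad\lambda_j=1+\int\ell_x\,d\mu_j.$$

By (8.11), the mass of $\mu_j$ is at most $\Lambda/(4\eta\epsilon^22^j)\le1/4$. So $\lambda_j\ge3/4$, and $\lambda_j$ is the likelihood ratio of a prior: the coefficient is $\pm\epsilon\sqrt x$ with $x$ drawn from $\mu_j$, and is zero with the remaining probability. The product of these priors has $\int\theta\,d\Pi\le\Lambda/4$, so (8.10) applies. Set

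$$H(s_1,s_2)=\mathbb E_0\Big[T\prod_{j,k}(\lambda_j+s_1\Delta_j)(y_{jk})\Big].$$

The Cauchy–Schwarz inequality with weight $\prod_{j,k}\lambda_j(y_{jk})$ gives

$$H(s_1,s_2)^2\le2M^2\prod_{j,k}\Big(1+s_1^2\,\mathbb E_0\frac{\Delta_j^2}{\lambda_j}\Big)\le2M^2\exp\Big(\frac43s^2\sum_j2^j\|\Delta_j\|_0^2\Big).$$

By (8.11) and $\epsilon^22^j\ge1$, we have $s^2\sum_j2^j\|\Delta_j\|_0^2\le1/16$. Thus $|H|\le2M$ on $[0,s]^2$.

Since $T$ has order $m$, $H$ is a polynomial of total degree at most $m$. Moreover $Q(z)=H(z,-z)$ identically. Applying (8.2) in each variable gives $|Q(z)|\le2M\exp(4m\sqrt{|z|/s})$, which is (iii). ∎

Below the critical order, $Q$ is close to a polynomial of bounded degree. This removes the factor $m^2$ from (8.7).

**Proposition 4.** *Let $0\le\nu<r/2$, $\delta=(r-2\nu)/4$, and $A,C_0>0$. There are an integer $i\ge0$ and a constant $K$ such that the following holds for each small $\epsilon$. Suppose that $T$ has order $m\le\epsilon^{-\nu}$, that $\|T\|_0\le C_0\epsilon$, and that (8.9) holds with $\Lambda=\epsilon^\delta$. If $|\mathbb E_fT-\theta(f)|\le C_0u$ on a symmetric class $\mathcal F$, then every $f\in\mathcal F$ satisfies*
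$$\sum_{j_0+i<j\le4j_0}\sum_k\min\{\beta_{jk}^2,\epsilon^2(j-j_0-i)\}\le Ku.$$

*Proof.* Choose $i\ge0$ with $2^{i/2}\ge2C_0$, and put

$$J=j_0+i,\qquad D=\lceil(A+1)/\delta\rceil,\qquad K_0=8D^2(C_0+1),\qquad K=8K_0.$$

Suppose that the conclusion fails for $f$. Start from $g_{jk}^2=\frac12\min\{\beta_{jk}^2,\epsilon^2(j-J)_+\}$ on levels $j\le4j_0$, and scale $g$ down so that $\theta(g)=4K_0u$. Round each non-zero $x_{jk}$ down to an integer power of two, which loses at most half of $\theta(g)$. At each level, delete the values that occur fewer than $L^2$ times. The distinct values of $x_{jk}$ at a level sum to at most $4j_0$, so this loses at most $16j_0^2L^2\epsilon^2=o(u)$. We obtain a $J$-small repetitive $g\in\mathcal F$ with

$$K_0u<B\le4K_0u.$$

The assumptions of Proposition 3 hold. On the disc $|z|\le\epsilon^{-\delta}$,

$$m^2|z|B/\Lambda\le4K_0\epsilon^{2\delta}L^{r'}\to0,$$

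so $|Q|\le3M$ there by (iii). Let $Q_D$ be the Taylor polynomial of $Q$ of degree $D$ at zero. Cauchy's estimates give $|Q-Q_D|\le3M\epsilon^{\delta D}\le3\epsilon$ on $[0,1/2]$. By (i), $|Q_D(t)-tB|\le(C_0+1)u$ on this interval. Hence (8.1) gives

$$|Q'(0)-B|\le4D^2(C_0+1)u.$$

By (ii) and (8.8), $|Q'(0)|\le B/2$. Therefore $B\le K_0u$, a contradiction. ∎

### 8.5. Proofs of Theorems 1, 2 and 3.

In the lower bounds that follow, $C_0$ is a common constant for (H) and for the assumed rate.

*Theorem 2.* Assume (a). Choose $i\ge0$ with $2^{-i}(C_0+1)^2\le1-r$, and put $J=j_u+i$. Suppose that $b_J(f)>2(C_0+1)u$ for some $f\in\mathcal F$. Shrinking and truncating $f$ gives a $J$-small $g\in\mathcal F$ with $B=(C_0+1)u$. Then $\chi\le(1-r)L$, and (8.6) yields $u\le C_0\epsilon^{(1+r)/2}$. This is false for small $\epsilon$. Property 1 now gives (b). This implication does not involve $m$.

Assume (b). Since $R^2j_0^2/m^2=O(u)$, the level $J=j_u+i$ satisfies (4.2) for a large fixed $i$, and $J\le2j_0$. We have $b_J+\bar v_J=O(u)$ uniformly on $\mathcal F$, so (8.4) gives (c). The same argument applies to $R=L$ if $m\sqrt u/L^2\to\infty$. Finally, (c) implies (a). ∎

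*Theorem 1.* By (8.3), (b) implies (c), and (c) implies (a). Assume (a). Proposition 4 bounds the contribution of the levels $j\le4j_0$ to $b_{j_0+i}$ by $Ku$. For $j>4j_0$ we have $j-j_0-i\le2(j-j_u)$, so the other levels contribute at most $2b_{j_u}$. This is $O(u)$ uniformly on $\mathcal F$, by the first part of the preceding proof. Property 1 gives (b). ∎

*Theorem 3.* If $r>2\nu$, part (a) follows from Theorem 1 and (8.4). If $r<2\nu$, it follows from Theorem 2. The upper bound in Theorem 2 does not use symmetry, so Property 2 gives (b).

For (c), take $\mathcal B^\alpha_{2,\infty}(1)$ with $r/(8-4r)<\alpha<r/4$. Then $r_*>r$, and global thresholding attains $u_*=o(u)$ on this ball (Rivoirard and Tribouley (2008, Result 4)). However, $b_{j_0}(g^{j_0+1})\asymp\epsilon^{4\alpha}$ is not $O(u)$. By Theorem 1, $T$ does not attain $u$ on the ball. ∎

### 8.6. Proof of Theorem 4.

Write $u=u_*$ and $r=r_*$.

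*Part (a).* By Property 3 and (3.2), $\mathcal F$ is bounded in $V^G(u)$. Sufficiency follows from Theorem 2.

Conversely, suppose that a stable $T$ attains $u$, and that $m\sqrt u/L\to0$ along a sequence of values of $\epsilon$. Take $g=g^j$ with $j=j_u-i$ and $i$ a large constant. This function is repetitive and $J$-small with $J=j-1$, and

$$(2C_0+4)u\le B=O(u),\qquad\chi=O(L).\tag{8.12}$$

Along the sequence $m\le1/\epsilon$. Since $2^J\epsilon^{3-r}\to\infty$, Proposition 3 applies with $\Lambda=1$ and $\delta=1-r$.

Choose a constant $\varrho_1\in(0,1/2)$ with $\varrho_1^2\chi\le(1-r)L$. Put $\varrho_2=L^2/(m^2B)$, which tends to infinity. By (ii) and (iii),

$$\max_{|z|=\varrho_1}|Q|\le C_0\epsilon^{(1+r)/2},\qquad\max_{|z|=\varrho_2}|Q|\le2\epsilon^{-A-C_\delta}.$$

Apply Hadamard's three circles theorem at radius $1/2$. The outer circle has weight $\log(1/(2\varrho_1))/\log(\varrho_2/\varrho_1)$, which tends to zero. Hence

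$$|Q(1/2)|\le\epsilon^{(1+r)/2-o(1)}=o(u).$$

But (i) and (8.12) give $Q(1/2)\ge B/2-C_0u-\epsilon\ge u$, a contradiction.

*Part (b).* Apply (8.6) to $g=c\,g^{j_u}$ and $J=j_u-1$, where $c\in(0,1)$ is a constant small enough that $\chi\le(1-r)L$. Since $B\asymp u$ and $\epsilon^{(1+r)/2}=o(u)$, we get $u=O(w)$. Next, apply (8.7) and (8.8) to $g^{j_0+i+1}$, with $J=j_0+i$. This gives $\epsilon^{2q\alpha}=O(m^2w)$.

For the converse, fix $i_0\ge1$ with $2^{i_0}\ge\sup_{\mathcal F}\theta$. In (4.1), let $J_1,\dots,J_N$ be the consecutive levels from $j_0+i_0$ to $j_u$, and take

$$\Lambda_i=C\epsilon^{2q\alpha}2^{-a\kappa_i},\qquad v_i=\bar v_{J_i}+\kappa_i^2\Lambda_i/m^2.$$

By Property 3, Proposition 1 applies throughout $\mathcal F$ when $C$ is large, and the order is $m$. Taking $f=0$ and $l=0$ gives (H). Taking $l=N$ gives the bound $O(u+\epsilon^{2q\alpha}/m^2)$, since $\sum_\kappa\kappa^22^{-a\kappa}<\infty$.

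*Part (c).* Take $g^j$ as in (8.12), and give its coefficients independent random signs. Since $p\ge2$, all the $x_{jk}$ at level $j$ equal $x=B/(\epsilon^22^j)$, and $2^jx^2=O(L)$.

For a block $I$, let $n_I\le m$ be its number of coordinates at level $j$, and let $\mathcal L_I$ be the likelihood ratio of $y_I$. The mean of $T$ under the mixture is $\mathbb E_0[T\{1+\sum_I(\mathcal L_I-1)\}]$. The squared norm of the expression in braces is

$$1+\sum_I\big((\cosh x)^{n_I}-1\big)\le1+2^jx^2e^{mx^2/2}.$$

If $m2^{-j}\to0$ along a sequence, this is at most $\epsilon^{-o(1)}$. By (H), the mean of $T$ is then $o(u)$. But it is at least $B-C_0u\ge u$, a contradiction. ∎

### 8.7. Proof of Theorem 5.

Suppose that the condition holds. On a ball with $q\alpha>1/2$ we have $b_{j_0}=O(\epsilon)$, so $\hat\theta_{m,L}$ attains $\epsilon$ by (8.4). If $q\alpha<1/2$, then $m\sqrt{u_*}/L^2\to\infty$ because $r_*<1$. Theorem 2 and Property 3 show that $\hat\theta_{m,L}$ attains $u_*$.

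Conversely, let $T$ be adaptive for $p=2$, so that it satisfies (H). Suppose that $m\le\epsilon^{-\nu}$ along a sequence, with $0\le\nu<1/2$. Choose $\alpha<1/4$ with $r_*=8\alpha/(1+4\alpha)>2\nu$, and put $\delta=(r_*-2\nu)/4$.

For small $\epsilon$, every $f$ supported on levels $j\le4j_0$ with $\theta(f)\le\epsilon^\delta$ belongs to $\mathcal B^{\delta/17}_{2,\infty}(1)$. Adaptation on this ball gives (8.9) with $\Lambda=\epsilon^\delta$ and $A=1$.

Now apply Proposition 4 with $u=u_*$, $\mathcal F=\mathcal B^\alpha_{2,\infty}(1)$ and $f=g^{j_0+i+1}$. It gives $\epsilon^{4\alpha}=O(u_*)$ along the sequence. This is impossible since $r_*>4\alpha$. ∎
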